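# The Fastest Cooling Allowed by the Second Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider continuous-time simulated annealing, started from the uniform law, when the cost has oscillation at most $\Delta$ and the spectral gap is at least $\gamma$ up to inverse temperature $b$. For large $D=b\Delta$, a schedule using only this information approaches the Gibbs measure in total variation in time $(1+o(1))D/(4\gamma\log D)$. For small $\gamma$ the constant $1/4$ is best possible, and the worst-case time for schedules fitted to the landscape is of order $\sqrt{D\log D}/\gamma$.

## I) The algorithm; statement of the results.

A *landscape* is a finite connected simple graph $E$, regular of degree $N_b\ge2$, with a cost function $J$. At inverse temperature $\beta$, the Metropolis matrix $P_\beta$ moves from $x$ to a neighbor $y$ with probability $N_b^{-1}e^{-\beta(J(y)-J(x))^+}$, and otherwise stays at $x$. It is reversible for
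$$\pi_\beta(x)=e^{-\beta J(x)-\psi(\beta)},\qquad \psi(\beta)=\log\sum_x e^{-\beta J(x)}.$$
We write $g(\beta)$ for one minus its second largest eigenvalue, $V(\beta)$ for the variance of $J$ under $\pi_\beta$, and $B$ for the set of global minima.

A *schedule* of length $T$ is a deterministic measurable function $\beta_t\ge0$ on $[0,T)$, not necessarily monotone. The law of the algorithm is given by
$$\frac{d\alpha_t}{dt}=\alpha_t(P_{\beta_t}-I),\qquad \alpha_0=\pi_0. \tag{1}$$
Thus time is continuous and the initial law is uniform throughout. Total variation distance is denoted by $\|\cdot\|$.

B. Delyon [1] proves convergence by reducing it to an estimate of $g$ (see also [2]). For a smooth nondecreasing schedule, his inequality (19) for $\chi_t=\|\alpha_t/\pi_{\beta_t}-1\|_{L^2(\pi_{\beta_t})}$ reads, with a missing square root restored,
$$\chi_t'\le-\Big(g(\beta_t)-\frac\Delta2\beta_t'\Big)\chi_t+\sqrt{\sup V}\,\beta_t', \tag{2}$$
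where $\Delta$ bounds the oscillation of $J$. For a fixed landscape, the critical constants of logarithmic schedules are known exactly [3], [4]. We ask about the reduction itself, uniformly over landscapes:

*What is the shortest cooling time that a bound on the second eigenvalue can guarantee?*

Let $\mathcal C(\gamma,\Delta,b)$ be the class of landscapes with $\max J-\min J\le\Delta$ and $g\ge\gamma$ on $[0,b]$. Put $D=b\Delta$. Inequality (2) allows speeds $\beta'<2\gamma/\Delta$, hence a time of about $D/2\gamma$. The true critical speed is $4\gamma(\log D)/\Delta$.

**Theorem 1:**

(a) *For large $D$ there is a nondecreasing schedule, depending only on $\gamma,\Delta,b$, of length*
$$T=(1+o(1))\frac{D}{4\gamma\log D},$$
*such that $\|\alpha_T-\pi_b\|\le1/D$ for every landscape in $\mathcal C(\gamma,\Delta,b)$. The $o(1)$ depends only on $D$.*

(b) *Let $0<\varepsilon<1$, $D\ge D_0(\varepsilon)$ and $\gamma\le\gamma_0(D,\varepsilon)$. For every schedule of length $T\le(1-\varepsilon)D/(4\gamma\log D)$, some landscape in $\mathcal C(\gamma,\Delta,b)$ has $\|\alpha_T-\pi_b\|\ge1-\varepsilon$.*

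A schedule that knows the landscape can be much shorter.

**Theorem 2:**

(a) *For large $D$, every landscape in $\mathcal C(\gamma,\Delta,b)$ has a nondecreasing schedule of length $T\le2\sqrt{D\log D}/\gamma$ with $\|\alpha_T-\pi_b\|\le1/D$.*

(b) *There are absolute constants $c_1,c_2>0$ with the following property. If $0<\varepsilon<1$, $D\ge D_0(\varepsilon)$ and $\gamma\le\gamma_0(D,\varepsilon)$, some landscape in $\mathcal C(\gamma,\Delta,b)$ satisfies $\sup V\le c_2\Delta/b$ and $\pi_b(B)\ge1-\varepsilon$, while $\alpha_T(B)\le\varepsilon$ for every schedule of length $T\le c_1\sqrt{D\log D}/\gamma$.*

In particular, the term containing $\Delta$ cannot be dropped from (2). No fixed $v>0$, however small, makes the condition $\sqrt V\beta'\le v\gamma$ sufficient, since in (b) it allows a length $O(\sqrt D/v\gamma)$. This condition is the rule of small thermodynamic speed [5].

If one uses only the variance and the gap, the worst case is given by an exact formula. Put
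$$\ell=\int_0^\infty\sqrt{V(\beta)/g(\beta)}\,d\beta .$$

**Theorem 3:**

(a) *If $0<\ell<\infty$, then for every $T>0$ some nondecreasing schedule gives $\alpha_T(B)\ge e^{-\ell^2/4T}$.*

(b) *For all $a,\varepsilon>0$ there are a landscape and a length $T$ with $\ell^2/4T\le a$ such that every schedule gives $\alpha_T(B)\le e^{-a}+\varepsilon$.*

**Remark 1:** To our knowledge, theorem 1 and the examples in theorems 2(b) and 3(b) are new. The other two statements are included to show that these examples are sharp.

Theorem 2(a) is a variant of the warm-start argument based on the convexity of $\psi$, as in Štefankovič, Vempala and Vigoda [6] and Kook and Vempala [7]. The lower bounds of [6] count the temperatures needed when successive Gibbs measures must be close. Ours bound the running time of (1), with no such requirement.

Theorem 3(a) is a case of the action bound of He, Jiang, Lei, Wang and Zhang [8], which follows Guo, Tao and Chen [9]. Part (b) shows that no schedule improves its constant.

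**Remark 2:** The gain in theorem 1 cannot be seen in the norm used in (2). On the 4-cycle with costs $0,0,\Delta,\Delta$ one may take $\gamma=1/2$, and any schedule leaves mass at least $e^{-\gamma T}/2$ on $\{J=\Delta\}$. Hence $\sum\alpha_T^2/\pi_b\ge e^{D-2\gamma T}/4$, and the time $D/2\gamma$ is optimal in that norm.

**Remark 3:** Our examples have large degree, and we claim no lower bound for a fixed $N_b$. Multiplying $J$ by a constant and dividing $\beta$ by it changes nothing, so for a given $D$ we may choose $\Delta$ freely.

## II) Networks and their realization as landscapes.

The examples are easier to describe in a wider class of chains.

**Definition:** A *network* is a finite set $X$ with a cost $J$, weights $w(x)>0$, and a finite connected family of links, parallel links being allowed. A link $e$ between $x\neq y$ has a conductance $c_e>0$ and a height $H_e\ge\max(J(x),J(y))$. It is crossed from $x$ at rate
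$$c_e\,w(x)^{-1}e^{-\beta(H_e-J(x))}.$$

This process is reversible for $\pi_\beta\propto we^{-\beta J}$. We start it from $\pi_0$ and keep the notations $g,V,\alpha_t$. For networks and landscapes alike,
$$g=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}f},\qquad \mathcal E(f)=\sum\pi(x)\,\mathrm{rate}(x\to y)\,(f(x)-f(y))^2,$$
where each link or edge is counted once.

If $J(x)\ge J(y)$, we may prescribe any downward rate $ae^{-\beta u}$ with $a>0$ and $u\ge0$. The height is then $J(x)+u$, and reversibility gives the upward rate. Sums of such rates are obtained from parallel links.

**Lemma 1:** *Fix a network, $0<\eta<1$ and $t_0>0$. Put $H_*=\min H_e-\min J$. For every sufficiently small $\kappa>0$ there is a landscape, whose quantities we mark with a tilde, such that:*

(i) *$\min\tilde J=\min J$ and $\max\tilde J=\max H_e$.*

(ii) *For all $\beta\ge0$, we have $\tilde g\ge(1-\eta)\kappa g$ and $\tilde V\le(1+\eta)V+\eta e^{-\beta H_*}$, and the laws of the cost under $\tilde\pi_\beta$ and $\pi_\beta$ are within $\eta$ in total variation.*

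(iii) *For every schedule of length $T\le t_0/\kappa$, the law of the cost under $\tilde\alpha_T$ is within $\eta$ of its law at time $\kappa T$ in the network run with $\beta_{t/\kappa}$.*

**Proof:** Constants below do not depend on $\beta$ or on the schedule. All rates of a network are bounded uniformly in $\beta\ge0$, and so is $g$.

*Step 1: subdivision.* Replace each link $e=\{x,y\}$ by a new state of cost $H_e$ and weight $\tau$. Join it to $x$ and $y$ by links of conductance $2c_e$ and height $H_e$.

The new states have stationary mass $O(\tau e^{-\beta H_*})$. This compares the stationary laws. Centering the cost at its old mean also bounds the new variance by $V+O(\tau e^{-\beta H_*})$.

For the gap, put $m(x)=w(x)e^{-\beta J(x)}$ and $m(e)=\tau e^{-\beta H_e}$. Let $\bar f$ be the $m$-mean of $f$ on $X$, and let $S=\sum_Xm(f-\bar f)^2$. The new unnormalized Dirichlet form satisfies
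$$\mathcal D=\sum_e2c_ee^{-\beta H_e}\big[(f(x)-f(e))^2+(f(e)-f(y))^2\big]\ge\sum_ec_ee^{-\beta H_e}(f(x)-f(y))^2\ge gS.$$
Since $m(e)\le C\tau m(x)$ and $(f(e)-\bar f)^2\le2(f(e)-f(x))^2+2(f(x)-\bar f)^2$, we have
$$\sum_em(e)(f(e)-\bar f)^2\le C\tau(\mathcal D+S).$$
The inverse of the new gap is therefore at most $(1+C\tau)/g+C\tau=(1+O(\tau))/g$.

The state $e$ is entered at twice the old crossing rate. It is left after an exponential time of mean $\tau/4c_e$, towards either end with probability $1/2$, whatever the temperature. Drive both processes by the same Poisson clocks, one per oriented link at twice the old rate, and by the same fair coins. They agree at time $t\le t_0$ unless the new process starts in a new state, or some sojourn in a new state lasts until the next ring or until $t$. The clocks have bounded total rate, so this has probability $O(\tau)$. Fix a small $\tau$.

*Step 2: rounding.* Multiplying weights and conductances by factors close to 1 multiplies the stationary probabilities, the gap and the variance by factors close to 1. Since the rates are bounded, it also changes the laws on $[0,t_0]$ arbitrarily little. We may thus assume these data rational.

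Now multiply all weights by one constant and all conductances by another, so that the $w(x)$ are integers and the $d_{xy}=c_{xy}/w(x)$ are even integers. This multiplies the generator by a constant $\Theta$.

*Step 3: blocks.* Let $N_b$ be an even integer nearest to $\Theta/\kappa$. Replace each state $x$ by a block of $n_x=2N_bw(x)$ vertices with the same cost. Join linked blocks by a simple bipartite graph with degrees $d_{xy}$ and $d_{yx}$. Such a graph exists for small $\kappa$, because $n_xd_{xy}=n_yd_{yx}$ and the blocks are larger than the degrees. Arrange each block in a circle, and join each vertex to its $k_x=(N_b-\sum_yd_{xy})/2$ nearest vertices on either side.

This graph is $N_b$-regular. After step 1, each link has the height of its upper end. The block occupied by the Metropolis process therefore follows the rounded network at speed $\Theta/N_b=\kappa(1+o(1))$.

It remains to consider functions with mean zero on every block, which form the orthogonal invariant subspace. Using only edges inside blocks, their Rayleigh quotients are at least the smallest of the numbers
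$$\frac1{N_b}\sum_{j=1}^{k}2\Big(1-\cos\frac{2\pi ij}{n}\Big),\qquad (k,n)=(k_x,n_x),\quad1\le i\le n/2.$$
By the formula for the Dirichlet kernel, the sum is at least $2k+1-n/2i$, which exceeds $k$ when $i\ge n/2k$. For the boundedly many other $i$, the expression is a Riemann sum with a positive limit. These numbers thus stay away from zero as $\kappa\to0$, and the gap is that of the block process. ∎

The next lemma limits the speed at which mass can move to low costs, under any schedule.

**Notations:** Let $X=\{0,h,2h,\dots,L\}$ and $J(x)=x$. Fix $\theta>0$. For a law $\alpha$, put $F(y)=\alpha([0,y])$. We call $y<L$ a *contact point* of $\alpha$ if $F(x)\le F(y)e^{\theta(x-y)}$ for all $x\in X$.

**Lemma 2:** *Suppose that $\pi_0(y)\ge(1-e^{-\theta h})\pi_0([0,y])$ for all $y$. Suppose also that, for every $\beta$, every law $\alpha$ and every contact point $y$, the net probability flow into $[0,y]$ is at most $\theta v(\beta)F(y)$, where $v\ge0$ is bounded and measurable. Then, for every schedule,*
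$$\alpha_t([0,y])\le\exp\Big(\theta\Big[y-L+\int_0^tv(\beta_r)\,dr\Big]\Big).$$

**Proof:** Let $\Phi(t)=\max_y\alpha_t([0,y])e^{\theta(L-y)}$. The first hypothesis gives $\Phi(0)=1$. The function $\Phi$ is Lipschitz, and at almost every time its derivative is that of a maximizing term. A maximizer is either $L$, whose term is constant, or a contact point. Hence $\Phi'\le\theta v(\beta_t)\Phi$. ∎

## III) Decay of the density at a fixed temperature.

The constant 4 in theorem 1 comes from the following estimate. It is a form of the decay of Rényi divergence under a Poincaré inequality, due to Vempala and Wibisono [10].

**Lemma 3:** *Suppose $g(\beta)\ge\gamma$. Let $\mu\le e^A\pi_\beta$ be a nonnegative measure of mass at most 1, and let $0<p\le1$ and $K>0$. After removal of a mass at most $2e^{-pK}$, the measure $\mu e^{t(P_\beta-I)}$ is bounded by $e^{A'}\pi_\beta$, where*
$$A'=K+\Big(A-\frac{4\gamma t}{1+p}\Big)^+ .$$

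**Proof:** Let $f_t$ be the density of this measure with respect to $\pi=\pi_\beta$, and put $q=1+p$. The Cauchy–Schwarz inequality applied to $\int_y^xr^{(p-1)/2}dr$ gives the Stroock–Varopoulos inequality
$$(x-y)(x^p-y^p)\ge\frac{4p}{q^2}\big(x^{q/2}-y^{q/2}\big)^2 .$$
Since $q\le2$, we have $\pi(f_t^{q/2})\le1$. Therefore
$$\frac d{dt}\pi(f_t^q)\le-\frac{4p}q\,\mathcal E(f_t^{q/2})\le-\frac{4p\gamma}q\big(\pi(f_t^q)-1\big).$$
As $\pi(f_0^q)\le e^{pA}$, this gives $\pi(f_t^q)\le1+e^{p(A-4\gamma t/q)}\le2e^{p(A'-K)}$. The mass carried by $\{f_t>e^{A'}\}$ is at most $e^{-pA'}\pi(f_t^q)\le2e^{-pK}$. ∎

## IV) Proof of theorem 1.

Both parts rest on one observation. Mass that fell out of equilibrium at $\beta-s$ has a log-density of about $s$ times its excess cost. The gap removes log-density at speed $4\gamma$, and so removes cost at speed $4\gamma/s$. The logarithm comes from integrating $1/s$.

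### A) Upper bound:

Normalize $0\le J\le1$ and $b=D$. Put
$$\Lambda=\log D,\qquad p=1/\Lambda,\qquad K=\Lambda^3,\qquad M=\Big\lceil\frac{D}{4\Lambda^4(\Lambda-7\log\Lambda)}\Big\rceil,\qquad\sigma=D/M.$$
The schedule stays at each of $\sigma,2\sigma,\dots,M\sigma=b$ for a time $\Lambda^4/\gamma$. It then stays at $b$ for a further time $16D/(\gamma\Lambda^2)$. Its length is $(1+o(1))D/(4\gamma\Lambda)$.

Write $\psi_i=\psi(i\sigma)$, which is nonincreasing in $i$, and
$$a=\frac{4\Lambda^4}{1+p}-K\ge4\Lambda^4-5\Lambda^3.$$
We construct nonnegative measures $\mu_i$, dominated by the law after $i$ stages, and numbers $A_i\geq 0$ such that
$$\mu_i(E)\ge1-3ie^{-\Lambda^2},\qquad\mu_i\le e^{A_i}\pi_{i\sigma}. \tag{3}$$
Start with $\mu_0=\pi_0$ and $A_0=0$. Call an index $j$ *good* if $A_j\le K$.

Given $\mu_i$, let $j\le i$ be the last good index, and set
$$k=i-j,\qquad G_i=A_i+\psi_j-\psi_i+K>0,\qquad y=\min\big(1,G_i/k\sigma\big),$$
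with $y=1$ when $k=0$. If $y=1$, the set $\{J>y\}$ is empty. Otherwise, comparison with the earlier temperature gives
$$\mu_i(J>y)\le e^{A_i-\psi_i}\sum_{J>y}e^{-i\sigma J}\le e^{A_i-\psi_i-k\sigma y+\psi_j}=e^{-K}.$$
Remove this mass. What remains is bounded by $e^{A}\pi_{(i+1)\sigma}$, with $A=A_i+\sigma y+\psi_{i+1}-\psi_i$. Lemma 3, applied to stage $i+1$, gives a measure $\mu_{i+1}$ satisfying (3) with
$$A_{i+1}=\max\big(K,\ A_i+\sigma y+\psi_{i+1}-\psi_i-a\big). \tag{4}$$

We now bound the length of a run of indices that are not good. If $i+1$ is not good, (4) gives $G_{i+1}=G_i+\sigma y-a$. For $k=0$ this is at most $2K+\sigma-a$. For $k\ge1$, the bound $\sigma y\le G_i/k$ gives
$$\frac{G_{i+1}}{k+1}\le\frac{G_i}k-\frac a{k+1}.$$
Thus, if $j$ is good and $j+1,\dots,j+k$ are not,
$$0<\frac{G_{j+k}}k\le2K+\sigma-a\Big(1+\frac12+\dots+\frac1k\Big).$$
For large $D$ it follows that
$$\log k\le\frac{2K+\sigma}a\le\Lambda-7\log\Lambda+2,$$
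that is, $k\le e^2D/\Lambda^7$.

By (4), $A_{j+k}\le K+k\sigma$. Since $\sigma\le4\Lambda^5$, we obtain $A_M\le30D/\Lambda^2$ for large $D$. The density of $\mu_M$ has $L^2(\pi_b)$ norm at most $e^{A_M/2}$. The last part of the schedule contracts its mean-zero component by $e^{-16D/\Lambda^2}$. Hence, for large $D$,
$$\|\alpha_T-\pi_b\|\le3Me^{-\Lambda^2}+e^{-D/\Lambda^2}\le1/D .$$

### B) Lower bound:

We use networks whose equilibrium passes abruptly from the highest cost to the lowest, at an inverse temperature $c$ unknown to the schedule.

Choose an integer $\theta$ with $e^{-\theta\varepsilon/4}\le\varepsilon/4$. Choose $\eta\le\varepsilon/4$, the inverse of an integer, such that
$$(1-\varepsilon)\frac{(1+\eta)^3}{(1-\eta)^2}<1-\frac\varepsilon2. \tag{5}$$
Constants $C$ in this part depend only on $\theta$ and $\eta$. Normalize $\Delta=1+\eta$, so that $b=D/(1+\eta)$. Let $n\ge D^2$ be a multiple of $1/\eta$, and put $h=1/n$ and $m=\eta n$.

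For each integer $c\in[\theta,(1-\eta)b]$, take $X=\{0,h,\dots,1\}$, $J(x)=x$ and $w(x)=e^{cx}$. Write
$$s=\beta-c,\qquad\rho=e^{-sh/2},\qquad\phi=\big(1+\rho+\dots+\rho^{m-1}+n\rho^m\big)^2 .$$
The process moves down by $h$ at rate $\phi$ and up by $h$ at rate $\rho^2\phi$, whenever it stays in $X$. Since $\phi$ is a polynomial in $\rho$ of degree $2m$ with positive coefficients, this is a network with heights at most $1+mh=\Delta$.

*The gap.* The successive differences of an eigenfunction solve a tridiagonal system with constant coefficients. This gives the classical value
$$g=\phi\Big[(1-\rho)^2+4\rho\sin^2\frac\pi{2n+2}\Big].$$
If $\rho\le1-1/n$, then $\sqrt\phi\,(1-\rho)=1-\rho^m+n(1-\rho)\rho^m\ge1$.

If $\rho\ge1-1/n$, then $\sqrt\phi\ge n$, because $\sqrt\phi$ increases with $\rho$ and equals $n$ at $1-1/n$. In that case $g\ge4n(n-1)/(n+1)^2\ge1$. So $g\ge1$ at every temperature.

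*The flow.* The first hypothesis of lemma 2 holds because $c\ge\theta$. At a contact point,
$$\alpha(y+h)\le(e^{\theta h}-1)F(y),\qquad \alpha(y)\ge(1-e^{-\theta h})F(y).$$
The net flow $\phi[\alpha(y+h)-\rho^2\alpha(y)]$ is therefore at most
$$\phi\,(e^{\theta h}-1)\big(1-e^{-(s+\theta)h}\big)F(y).$$
Lemma 2 applies with $v(\beta)=u(\beta-c)$, where
$$u(s)=e^{\theta h}h^2\phi\,\min\big((s+\theta)^+,n\big).$$

We have $u=0$ for $s\le-\theta$, and $u\le C$ on $[-\theta,1]$. For $s\ge1$, the inequality $1/(1-e^{-x})\le1+1/x$ gives $h\sqrt\phi\le2/s+h+e^{-\eta s/2}$. Consequently $h^2\phi\le4(1+\eta)/s^2+C(h^2+e^{-\eta s})$. For large $D$ this yields
$$u(s)\le\frac{4(1+\eta)^2}s+\frac C{s^2}+Ch\qquad(s\ge1). \tag{6}$$
There are at most $D$ values of $c$, spaced by 1. Hence, for every $\beta\ge0$,
$$\sum_cu(\beta-c)\le4(1+\eta)^2\log D+C. \tag{7}$$

*Conclusion.* Apply lemma 1 to these finitely many networks, with $t_0=D$ and $\kappa=\gamma/(1-\eta)$. For small $\gamma$ we obtain landscapes in $\mathcal C(\gamma,\Delta,b)$.

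Take any schedule of length $T\le(1-\varepsilon)D/(4\gamma\log D)$, and integrate (7) along it. The number of values of $c$ is asymptotic to $(1-\eta)D/(1+\eta)$. By (5), for large $D$ one of them satisfies
$$\int_0^{\kappa T}u(\beta_{t/\kappa}-c)\,dt\le1-\frac\varepsilon2 .$$
In that network, lemma 2 gives $\alpha_{\kappa T}(J\le\varepsilon/4)\le e^{-\theta\varepsilon/4}\le\varepsilon/4$. On the other hand, $\pi_b$ is a truncated geometric law, so $\pi_b(J>\varepsilon/4)\le e^{-\eta b\varepsilon/4}\le\varepsilon/4$ for large $D$. Passing to the landscape costs at most $2\eta\le\varepsilon/2$. ∎

**Remark:** For the constant schedule $\beta_t=b$, the threshold in the same sense is $D/4\gamma$. Sufficiency follows from lemma 3 with $A=D$ and the final stay of part A. Necessity follows from (6) with $c=\theta$. In the worst case, cooling therefore beats an immediate quench by the factor $(1+o(1))\log D$.

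## V) Proof of theorem 2.

### A) Upper bound:

Normalize $0\le J\le1$ and $b=D$. Let $M=\lceil\sqrt{D/(3\log D)}\rceil$ and $\sigma=D/M$. For $0\le i<M$, put
$$d_i=\psi((i+1)\sigma)-2\psi(i\sigma)+\psi((i-1)\sigma)=\log\sum_x\frac{\pi_{i\sigma}(x)^2}{\pi_{(i+1)\sigma}(x)}.$$
Stay at $(i+1)\sigma$ for a time $(d_i/2+\log(MD))/\gamma$. By contraction in $L^2$, this carries $\pi_{i\sigma}$ to within $1/(MD)$ of $\pi_{(i+1)\sigma}$. The errors add up to at most $1/D$.

The increments of $\psi$ over a step lie in $[-\sigma,0]$, so the telescoping sum $\sum d_i$ is at most $\sigma$. Thus
$$\gamma T\le\frac D{2M}+M\log(MD)=(\sqrt3+o(1))\sqrt{D\log D}.$$

### B) Lower bound:

Here the equilibrium is a moving Gaussian law, and mass that lags too far behind it can only take short steps. Put
$$L=\lfloor\sqrt D/2\rfloor,\qquad R=\big\lfloor\sqrt{(\log L)/40}\big\rfloor,\qquad h=1/R,\qquad\theta=e^{-20R^2}\ge L^{-1/2}.$$
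Normalize $\Delta=L+1$. For large $D$ we have $R\ge2$ and $b\ge2L$.

Take $X=\{0,h,\dots,L\}$, $J(x)=x$ and $w(x)=e^{-(x-L)^2/2}$. Then
$$\pi_\beta(x)\propto e^{-z_x^2/2},\qquad z_x=x-L+\beta .$$
There are two kinds of links.

- *Short links* lead from $x$ to $x-h$ at rate 1.
- *Long links* lead from $x$ to every lower state $x-d$ at rate $r_xe^{-d}$, where $r_x=e^{3R-z_x}$. Their height is $x+1\le\Delta$.

By reversibility, the long link from $x-d$ up to $x$ has rate
$$r_x\,e^{d^2/2-d(1+z_x)}\ \ge\ r_x\,e^{-((1+z_x)^+)^2/2}. \tag{8}$$

*The gap.* Let $o\in X$ minimize $|z_x|$. Since $z_L\ge0$, we have $z_o\ge-h/2$. If $o>0$, we also have $z_o\le h/2$. Let $S=\{x:z_x\le R\}\cup\{o\}$.

Every other point $x$ of $S$ jumps to $o$ through a long link at rate at least 1. For $x>o$ the rate is $e^{3R-2z_x+z_o}$, and for $x<o$ we use (8). If $f(o)=0$, it follows that
$$\Sigma_1:=\sum_S\pi f^2\le\mathcal E_{\rm long}(f).$$
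For $x\notin S$ we have $x>0$ and $\pi(x)/\pi(x-h)=e^{-hz_x+h^2/2}\le1/2$. Using $f(x)^2\le\frac32f(x-h)^2+3(f(x)-f(x-h))^2$, we get
$$\Sigma_2:=\sum_{X\setminus S}\pi f^2\le\tfrac34(\Sigma_1+\Sigma_2)+3\mathcal E_{\rm short}(f).$$
Hence $\operatorname{Var}f\le\Sigma_1+\Sigma_2\le12\,\mathcal E(f)$, and $g\ge1/12$ for all $\beta\ge0$.

*The variance.* Condition on $J\ge o$, or on $J\le o$. Unless it is identically zero, the distance $d$ to $o$ then has weights $e^{-d^2/2-\zeta d}$, with $\zeta\ge-1$, on an initial segment of $h\mathbb N$. It is stochastically smaller than the law proportional to $e^{-d^2/2+d}$ on $h\mathbb N$, whose second moment is bounded uniformly in $h\le1/2$. So $V$ is bounded by an absolute constant.

*The flow.* The first hypothesis of lemma 2 holds because
$$\frac{\pi_0([0,y])}{\pi_0(y)}\le\sum_{j\ge0}e^{-(jh)^2/2}\le\frac2h\qquad\text{and}\qquad\theta\le\frac12 .$$
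Let $y$ be a contact point. For $x=y+d>y$ we have $\alpha(x)\le(e^{\theta d}-1)F(y)\le\theta de^{d/2}F(y)$. The short link thus carries a flow at most $2\theta hF(y)$ into $[0,y]$. The long links from $x$ carry at most
$$\alpha(x)\,r_x\frac{e^{-d}}{1-e^{-h}}\le2R\theta\,r_xF(y). \tag{9}$$

If $z_x\le5R$, then (8) shows that the opposite flow, from $[0,y]$ to $x$, is at least $e^{-16R^2}r_xF(y)$. This exceeds (9), so these points make no positive net contribution.

The other points satisfy $\sum r_x\le2Re^{-2R}$. Together they contribute at most $4R^2e^{-2R}\theta F(y)\le\theta hF(y)$.

Lemma 2 therefore applies with $v=3h$. For every schedule and every $t\le LR/6$,
$$\alpha_t(0)\le e^{-\theta L/2}\le e^{-\sqrt L/2}.$$
At $\beta=b$, each weight $\pi_b(x+h)$ is at most $e^{-hL}\pi_b(x)$. Hence $\pi_b(0)\to1$ as $D\to\infty$.

*Conclusion.* Apply lemma 1 with $\eta=\varepsilon/2$, $t_0=LR/6$ and $\kappa=24\gamma$. The landscape belongs to $\mathcal C(\gamma,\Delta,b)$, and its variance is bounded by an absolute constant, while $\Delta/b\ge1/4$. For large $D$ it satisfies $\pi_b(B)\ge1-\varepsilon$, and $\alpha_T(B)\le\varepsilon$ whenever $T\le LR/(144\gamma)$. Finally, $LR$ is of order $\sqrt{D\log D}$. ∎

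## VI) Proof of theorem 3.

### A) The schedule:

Let $\pi=\pi_{\beta_t}$, $f=\log(\alpha_t/\pi)$ and $H(t)=-\pi(f)$. Differentiating, and using $2\cosh x-2\ge x^2$, we find
$$H'=-\sum_{\{x,y\}}\pi(x)P_{\beta_t}(x,y)\big(2\cosh(f(x)-f(y))-2\big)+\beta_t'\operatorname{Cov}(J,f)$$
$$\le-g\operatorname{Var}f+|\beta_t'|\sqrt{V\operatorname{Var}f}\ \le\ \frac{V\beta_t'^2}{4g}.$$
Choose $\beta_0=0$ and $\beta_t'\sqrt{V/g}=\ell/T$. Then $H(t)\le\ell^2/4T$ for $t<T$. As $t\to T$, the measure $\pi$ tends to the uniform law on $B$. Jensen's inequality then gives $-\log\alpha_T(B)\le\ell^2/4T$.

### B) The example:

We use the classical linear birth and death process with immigration, run at a speed that depends on the temperature. Fix $0<a'<a$ with $e^{-a'}<e^{-a}+\varepsilon$. Take $t_0$ large, and put
$$\nu=a'/t_0,\qquad u_0=\tanh^2t_0,\qquad u=u_0e^{-\beta},\qquad\phi=1+u+\dots+u^{n-1}.$$
On $\{0,\dots,n\}$, let $J(j)=j$ and $w(j)=u_0^j\,\nu(\nu+1)\cdots(\nu+j-1)/j!$. The downward rate is $d_j=j\phi$. The upward rate is $b_j=(j+\nu)u\phi$ for $j<n$, and $b_n=0$. This is a network with $H_*=1$.

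*The length.* Let $f$ be a nonconstant eigenfunction with eigenvalue $-\lambda$, and put $\delta_j=f(j+1)-f(j)$. Then
$$\lambda\delta_j=(b_j+d_{j+1})\delta_j-b_{j+1}\delta_{j+1}-d_j\delta_{j-1}.$$
At a maximum of $|\delta_j|$ this gives $\lambda\ge b_j+d_{j+1}-b_{j+1}-d_j\ge\phi(1-u)$. So $g\ge1-u_0^n$.

Without the truncation at $n$, the equilibrium is negative binomial, with variance $\nu u/(1-u)^2$. Its mass on $[0,n]$ tends to 1 uniformly in $\beta\ge0$, so truncation multiplies the variance by at most $1+o(1)$ as $n\to\infty$. Hence
$$\ell\le(1+o(1))\sqrt\nu\int_0^{u_0}\frac{du}{\sqrt u\,(1-u)}=(1+o(1))\,2t_0\sqrt\nu,$$
and $\ell^2/4t_0\le a'+o(1)$.

*The law.* For the untruncated process, under any schedule, the generating function $G(t,\xi)$ satisfies
$$\partial_tG=\phi\,(1-\xi)\big[(1-u\xi)\partial_\xi G-\nu uG\big].$$
The solution is $G=(1+m_t(1-\xi))^{-\nu}$, where
$$m_0=\sinh^2t_0,\qquad m_t'=\phi\,[u-(1-u)m_t]\ge-m_t .$$
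The probability of being at 0 at time $t_0$ is thus at most $(e^{-t_0}\sinh^2t_0)^{-a'/t_0}$. This tends to $e^{-a'}$ as $t_0\to\infty$. Fix $t_0$ so that it is below $e^{-a}+\varepsilon$.

The untruncated process is dominated by a pure birth process with rates $(j+\nu)u_0/(1-u_0)$. Its probability of exceeding $n$ by time $t_0$ therefore tends to zero as $n\to\infty$, uniformly over schedules. For large $n$, the network satisfies $\ell^2/4t_0<a$, and the supremum of $\alpha_{t_0}(0)$ over all schedules is below $e^{-a}+\varepsilon$.

*Conclusion.* Apply lemma 1 and take $T=t_0/\kappa$. By (ii),
$$\sqrt\kappa\,\tilde\ell\le(1-\eta)^{-1/2}\Big(\sqrt{1+\eta}\,\ell+2\sqrt{\eta/(1-u_0^n)}\Big).$$
By this and (iii), both strict inequalities pass to the landscape when $\eta$ is small. ∎
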